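# Exactly Which Losses Make Risk Minimization Tolerant to Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often wrong, so it matters which loss functions still yield the classifier that correct labels would have given. Ghosh, Manwani and Sastry showed that it suffices for $S(t)=L(t,1)+L(t,-1)$ to be constant. We give a necessary and sufficient condition for linear classifiers in two or more dimensions, at any single rate of uniform noise. It covers every continuous, nonnegative, classification calibrated loss with limits at infinity. Convexity, differentiability and monotonicity are not assumed. A loss is tolerant exactly when noise only rescales it, or when it dominates a randomly shifted $0$–$1$ loss with the same limits. For monotone losses the condition is $S(t)\ge S(+\infty)=S(-\infty)$. We also find the exact conditions for classifiers through the origin and for non-uniform noise on separable data.

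## 1. Introduction

Labels collected from users, annotators or instruments contain errors. A learning method is called noise tolerant if these errors do not change the accuracy, on noise-free data, of the classifier it learns. For methods that minimize a risk, tolerance depends on the loss function and on the family of classifiers.

The basic result is Theorem 1 of Ghosh, Manwani and Sastry [1]. Call a loss *symmetric* if $L(t,1)+L(t,-1)$ is constant. Their theorem says that a symmetric loss tolerates uniform noise of rate below $1/2$. It tolerates non-uniform noise as well when the minimum noise-free risk is zero.

Symmetry is not necessary, since the square loss tolerates uniform noise for linear classifiers [2]. Van Rooyen, Menon and Williamson [3] proved that symmetry is necessary for a stronger property, namely that noise preserves the ordering of all randomized classifiers by risk. They left the characterization of tolerance itself open [3, Section 4.2].

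In this paper we answer that question for linear classifiers, under mild assumptions on the loss. We prove two sufficient conditions. We then show that every loss satisfying neither of them fails on a finite data set in the plane. The main difficulty is that the risk is non-convex, so its global minimizers may be non-unique or may escape to infinity.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the results, and Section 5 applies them to particular losses. Section 6 concludes. The appendices construct the counterexamples used in Section 4.

## 2. Prior Work

### 2.1 Sufficient Conditions

Manwani and Sastry [2] proved tolerance of the $0$–$1$ loss. They also showed that uniform noise only rescales the least squares linear classifier. The symmetry condition of [1] has since been extended to several classes [8] and to other performance measures [9], and it continues to guide the design of losses [10].

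Zhou et al. [11] introduced *asymmetric* losses, whose conditional risk has the same minimizer with and without noise. These are tolerant when the data are separable and some classifier in the family minimizes the loss at every point.

### 2.2 Negative Results

Long and Servedio [5] showed that uniform noise defeats every convex potential for linear classifiers. Mansour, Nock and Williamson [7] extended this to proper losses with their canonical link, which are again convex. Convex surrogates also fail under non-uniform noise [12].

The necessity theorems in [3, 4] allow non-convex losses, but they concern the ordering of risks rather than the accuracy of minimizers. Reid and Williamson [13] studied how noise moves the pointwise minimizer of a proper loss. The appendix of [3] conjectures that strictly proper composite losses whose link is onto $\mathbb R$ are not tolerant for linear classifiers, even when they are non-convex.

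The contributions of this paper are as follows.

- We characterize tolerance to uniform noise for linear classifiers with and without an offset (Theorems 1 and 2). The two answers differ.
- We characterize tolerance to non-uniform noise on separable data (Theorem 3).
- We make the conditions explicit (Theorems 4 and 6), and prove the statement about proper composite losses for continuous nonnegative losses (Corollary 5).

Several ingredients are borrowed. Condition (A) below abstracts the square loss argument of [2]. Steepening a bounded loss towards the $0$–$1$ loss is used in [1]. The split into even and odd parts is used in [14]. The sufficiency half of Theorem 3 is the pointwise argument of [1, 11], and our examples with heavy and light points are in the spirit of [5]. A related shape condition on $L(t,1)+L(t,-1)$ occurs in work on adversarial perturbations [15].

## 3. Problem Statement

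### 3.1 Risk Minimization

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$. A loss is a Borel function $L:\mathbb R\times\{\pm1\}\to[0,\infty)$. The risk and the error of a real-valued classifier $f$ are
$$R_L(f)=E\,L(f(x),y),\qquad \operatorname{err}(f)=P[yf(x)<0]+\tfrac12P[f(x)=0].$$
The error is always measured on noise-free data. We write $\mathcal F_d$ for the functions $w^Tx+b$ on $\mathbb R^d$, and $\mathcal F_d^0$ for those with $b=0$.

Put $S(t)=L(t,1)+L(t,-1)$. At a point whose label has mean $p\in[-1,1]$, the conditional risk is
$$g_p(t)=\tfrac{1+p}2L(t,1)+\tfrac{1-p}2L(t,-1).$$
We call $L$ *admissible* if it is continuous, the limits $L(\pm\infty,y)$ exist in $[0,\infty]$, and it is classification calibrated [16]:
$$\inf_{pt\le0}g_p(t)>\inf_t g_p(t)\quad\text{for all }p\ne0 .$$

For admissible $L$, let $I$ be the set of $p\neq0$ for which $g_p(\operatorname{sign}(p)\infty)=\inf g_p$. If $p>0$ and $p\notin I$, then for some $\gamma>0$,
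$$\{t:g_p(t)\le\inf g_p+\gamma\}\ \text{ is a compact subset of }(0,\infty).\tag{1}$$
Replacing $L(t,y)$ by its *reflection* $L(-t,-y)$ just exchanges the two classes, and it turns $I$ into $-I$.

A *data set* is a finite set of distinct points, each with one label and a positive weight. We leave weights unnormalized, which multiplies all risks and errors by one constant.

### 3.2 Noise Tolerance

Noise flips the label at $x$ with probability $\eta_x<1/2$, and $R_L^\eta$ denotes the resulting risk. The noise is uniform if $\eta_x\equiv\eta$. In that case, with $\rho=1-2\eta$,
$$R_L^\eta=R_{L_\eta},\qquad L_\eta(t,y)=\rho L(t,y)+\eta S(t).$$
The conditional risk of $L_\eta$ at label mean $p$ is $g_{\rho p}$.

Minimizers need not exist, as stressed in [6]. We therefore use minimizing sequences and *$\delta$-minimizers*, the classifiers whose risk is within $\delta$ of the infimum over the family $\mathcal F$.

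**Definition.** Fix a uniform noise rate.

- $L$ is *tolerant* on $\mathcal F$ if, for every $\mathcal D$ and every minimizing sequence $(f_n)$ of $R_L^\eta$, there is a minimizing sequence $(f_n')$ of $R_L$ with $\operatorname{sign}f_n'=\operatorname{sign}f_n$.
- The noise *defeats* $L$ on $\mathcal F$ if there are a data set and $\delta>0$ such that $|\operatorname{err}(f)-\operatorname{err}(f')|\ge\delta$ for every $\delta$-minimizer $f$ of $R_L^\eta$ and every $\delta$-minimizer $f'$ of $R_L$.

The two properties exclude each other. When minimizers exist and are unique, the first implies the equal accuracy required in [1]. The second rules out equal accuracy however ties are broken.

## 4. Necessary and Sufficient Conditions for Noise Tolerance

Fix $0<\eta<1/2$ and consider two conditions on a loss.

**(A)** There are $a,c>0$ and constants $b_{\pm1}$ such that $L_\eta(ct,y)=aL(t,y)+b_y$ for all $t,y$.

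**(B)** $L$ is bounded and has limits at $\pm\infty$, with $L(-\infty,1)>L(+\infty,1)$ and $S(+\infty)=S(-\infty)=:K$. Moreover,
$$L(s,1)+L(t,-1)\ge K\quad\text{whenever } s\le t .$$

A symmetric loss satisfies (A) with $c=1$. Part (i) of the next theorem therefore contains the uniform noise statement of [1].

**Theorem 1.**

*(i) A loss satisfying (A) is tolerant on every family with $c\mathcal F=\mathcal F$.*

*(ii) A loss satisfying (B) is tolerant on every family closed under positive scaling and under adding constants. With $\kappa=\inf_{s\le0\le t}[L(s,1)+L(t,-1)]-K$, every $f\in\mathcal F$ satisfies*
$$\kappa\Big(\operatorname{err}(f)-\inf_{\mathcal F}\operatorname{err}\Big)\le\frac{R_L^\eta(f)-\inf_{\mathcal F}R_L^\eta}{1-2\eta}.\tag{2}$$

*(iii) If an admissible loss satisfies neither (A) nor (B), then noise of rate $\eta$ defeats it on $\mathcal F_d$ for every $d\ge2$.*

*Hence an admissible loss is tolerant on $\mathcal F_d$, $d\ge2$, if and only if it satisfies (A) or (B).*

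**Proof.**

**Sufficiency of (A).** We have $R_L^\eta(cf)=aR_L(f)+E\,b_y$. So $(f_n)$ minimizes $R_L^\eta$ exactly when $(f_n/c)$ minimizes $R_L$.

**Sufficiency of (B).** Let $\Delta=L(-\infty,1)-L(+\infty,1)$, which also equals $L(+\infty,-1)-L(-\infty,-1)$. Define
$$\ell_y(t)=\frac{L(t,y)-L(y\infty,y)}{\Delta},\qquad v=\ell_++\ell_--1,\qquad\lambda=\frac\eta\rho,$$
$$r_0(f)=E\,\ell_y(f(x)),\qquad r_\lambda(f)=r_0(f)+\lambda E\,v(f(x)).\tag{3}$$
Then $\ell_y(y\infty)=0$, $\ell_y(-y\infty)=1$ and $v(\pm\infty)=0$. Up to additive constants, $R_L=\Delta r_0$ and $R_L^\eta=\rho\Delta r_\lambda$. The inequality in (B) reads $\ell_+(s)+\ell_-(t)\ge1$ for $s\le t$. In particular $v\ge0$.

The functions
$$G_-(t)=\sup_{s\le t}(1-\ell_+(s)),\qquad G_+(t)=\inf_{s\ge t}\ell_-(s)$$
are nondecreasing, and $0\le G_-\le G_+\le1$. Let $G$ equal $G_-$ for $t<0$, $G_+$ for $t>0$, and their average at $0$. Then $G$ is nondecreasing, $\ell_+\ge1-G$ and $\ell_-\ge G$.

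For $0<u<1$, let $h_u(x)=1$ if $G(f(x))>u$, and $h_u(x)=-1$ otherwise. By Fubini's theorem,
$$r_0(f)\ge\int_0^1\operatorname{err}(h_u)\,du .$$
Each $h_u$ is a pointwise limit of classifiers $\operatorname{sign}(f-\theta)$, so $\operatorname{err}(h_u)\ge\operatorname{err}^*:=\inf_{\mathcal F}\operatorname{err}$.

The interval $(G_-(0),G_+(0))$ has length $\kappa/\Delta$. For $u$ in this interval, $h_u$ is $\operatorname{sign}f$, with ties resolved positively on one half and negatively on the other. Hence
$$r_\lambda(f)\ge r_0(f)\ge\operatorname{err}^*+\frac\kappa\Delta\big(\operatorname{err}(f)-\operatorname{err}^*\big).\tag{4}$$

For all but countably many $\theta$ we have $P[f=\theta]=0$. For these $\theta$, bounded convergence gives $r_\lambda(n(f-\theta))\to\operatorname{err}(f-\theta)$. Also, $\operatorname{err}(f)$ is the average of the two one-sided limits of $\operatorname{err}(f-\theta)$ at $\theta=0$. Together with (4), this gives $\inf r_\lambda=\inf r_0=\operatorname{err}^*$. Now (4) yields (2), and shows that every minimizing sequence of $r_\lambda$ also minimizes $r_0$.

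**Necessity.** A counterexample on a line or a plane embeds in every higher dimension. There are three cases, and the lemmas they use are proved in the appendices.

*Case 1: some $p\ne0$ has $p\notin I$ and $\rho p\notin I$.* By reflection take $p>0$. Since (A) fails, Lemma 10 applies.

*Case 2: Case 1 does not hold, and $1\notin I$ or $-1\notin I$.* By reflection take $1\notin I$. Then $\rho\in I$, and Lemma 7 applies with $p=\rho$ and $p'=1$.

*Case 3: neither of the above.* Then $\pm1\in I$, and $I$ contains numbers of both signs arbitrarily close to $0$. For $p\in I\cap(0,1)$ we have $g_p(+\infty)\le g_p(t)$ for all $t$. So both limits of $L$ at $+\infty$ are finite, and letting $p\to0$ gives $S(+\infty)\le S(t)$. The same holds at $-\infty$. Thus $L$ satisfies the following condition.

**(C)** $L$ is bounded, $L(t,y)\ge L(y\infty,y)$, and $S(t)\ge S(+\infty)=S(-\infty)$, for all $t,y$.

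Since (A) fails, $L$ is not symmetric. Since (B) also fails, Lemma 8 applies. ∎

**Remark 1.** Part (ii) needs neither separable data nor continuity. When $\kappa>0$, every minimizing sequence, with or without noise, approaches the smallest error in the family.

**Remark 2.** Tolerance in [1] asks for equal accuracy. In the examples for Case 1 noise increases the error, while in those for Cases 2 and 3 it decreases the error.

### 4.1 Classifiers through the Origin

The family used in [3, 5] has no offset. There (B) must be strengthened.

**(B₀)** Condition (B) holds, and $L(t,y)\ge L(-y\infty,y)$ whenever $yt\le0$.

**Theorem 2.** *Let $L$ be admissible and $d\ge2$. If (A) or (B₀) holds, then $L$ is tolerant on $\mathcal F_d^0$. Otherwise the noise defeats it on $\mathcal F_d^0$.*

**Proof.**

**Sufficiency.** Theorem 1 covers (A), so assume (B₀). Mass at the origin adds constants to the risks, and we discard it. We have $r_\lambda\ge r_0\ge\operatorname{err}$. By Fubini's theorem there is a linear function $h$ with $P[h=0]=0$. The argument after (4), with $f-\theta h$ in place of $f-\theta$, gives $\inf r_\lambda=\inf r_0$. Tolerance follows as before.

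**Necessity.** Lemma 10 covers $\mathcal F_2^0$. The map $x\mapsto(x,1)$ transfers the examples of Lemmas 7 and 8 to $\mathcal F_2^0$. So it remains to treat a non-symmetric loss that satisfies (B) but not (B₀).

Use the notation (3). By reflection and continuity, $\ell_-(t_0)=1-3\gamma$ for some $t_0,\gamma>0$. By calibration and continuity, there are $\tau,W>0$ with
$$W\ell_y(t)\ge2\quad\text{whenever }yt\le\tau.\tag{5}$$
Choose $N>1$ with $W\ell_+(Nt_0)<\gamma$. The set
$$Q=\{s:\ell_-(s)+W\ell_+(Ns)\le1-\gamma\}$$
is a compact subset of $(0,\infty)$. Since $v\ge0$ is continuous and not identically zero, there is a finite $Z\subset\mathbb R\setminus\{0,1,N\}$ with $\sum_{z\in Z}v(zs)>0$ on $Q$.

On the first axis place a negative point of weight $1$ at $1$ and a positive point of weight $W$ at $N$. At each $z\in Z$ place a point of weight $\zeta$ and label $\operatorname{sign}z$. Let $m_0,m_\lambda$ be the infima of $r_0,r_\lambda$ on these points.

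For small $\zeta$, the slope $t_0$ shows $m_0<1-\gamma$. Treating $Q$ and its complement separately gives $m_\lambda>m_0$. Letting the slope tend to infinity gives $m_\lambda\le1$. So we can choose $\varepsilon>0$ with $m_0+\varepsilon<1<m_\lambda+\varepsilon$.

Add the positive points $(0,T^{-2})$ and $(1,-1/T)$, with weights $W$ and $\varepsilon$, and write $f=sx_1+ux_2$. Letting $u\to\infty$ gives $\inf r_0\le m_0+\varepsilon$. Letting $s=u\to\infty$ gives $\inf r_\lambda\le1$.

Take any $1/T$-minimizers, with $T\to\infty$. By (5), eventually $s>0$ and $u>\tau T^2$. Thus $f(1,-1/T)\to-\infty$ along any subsequence on which $s$ is bounded.

- Without noise, the risk stays below a constant less than $1$. So $s$ is bounded, and the error is eventually $1+\varepsilon$.
- With noise, a subsequence with $s$ bounded would have risk at least $m_\lambda+\varepsilon-o(1)$, which is impossible. So $s\to\infty$ and $\ell_-(s)\to1$. The loss at $(1,-1/T)$ must then tend to $0$, and the error is eventually $1$.

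A large $T$ gives the required data set. ∎

### 4.2 Non-uniform Noise

Call $\mathcal D$ *separable* if some $f_0\in\mathcal F_d$ has $yf_0(x)>0$ almost surely. In [1], non-uniform noise on separable data is studied for the sigmoid, ramp and probit losses. The exact requirement is condition (C).

**Theorem 3.** *Let $L$ be admissible and $d\ge1$.*

*If (C) holds, then for every separable $\mathcal D$ and all rates $0\le\eta_x<1/2$, every minimizing sequence of $R_L^\eta$ over $\mathcal F_d$ has error tending to $0$.*

*If (C) fails, there are a separable data set of at most four points, rates $\eta_x<1/2$ and $\delta>0$ such that the error of every noisy $\delta$-minimizer exceeds that of every noise-free $\delta$-minimizer by at least $\delta$.*

**Proof.**

**Sufficiency.** The noisy loss at $(x,y)$ is $(1-2\eta_x)L(f(x),y)+\eta_xS(f(x))$. Under (C), both terms tend to their infima along $nf_0$. Calibration therefore gives a constant $k>0$ with
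$$R_L^\eta(f)-\inf R_L^\eta\ge k\,E\big[(1-2\eta_x)\mathbf 1\{yf(x)\le0\}\big].$$
Since $1-2\eta_x>0$ everywhere, the error tends to $0$ whenever the left side does.

**Necessity.** By the argument in Case 3, some $p\ne0$ lies outside $I$. By reflection take $p>0$. If $1\in I$, Lemma 7 gives the example.

Suppose $1\notin I$. Place positive points at $0,1,1+r$ with weights $1,W,W$, and a negative point at $-r^2$ with weight $2$. Only the last label is noisy, with rate $3/8$. If $f(0)=f(-r^2)=t$, those two points contribute $3g_q(t)$. Here $q=-1/3$ without noise and $q=1/6$ with noise.

Fixing $f$ and letting $r\to0$ shows that the infimum of the risk is at most $2W\inf g_1+3\inf g_q+o(1)$. Take $\gamma$ from (1) with $p=1$. Fix $W$ so that $W\gamma>3\inf g_q+1$ for both values of $q$.

For small $r$, every $r$-minimizer has $f(1)$ and $f(1+r)$ in the compact set (1). Its slope is therefore $O(1/r)$, and $f(0)-f(-r^2)\to0$. Every limit point $t\in[-\infty,\infty]$ of $f(0)$ then satisfies $g_q(t)=\inf g_q$, so $qt>0$. For small $r$, both $0$ and $-r^2$ are thus classified as $\operatorname{sign}q$. The error is $1$ without noise and $2$ with noise. ∎

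### 4.3 Monotone Losses

Call $L$ *monotone* if $L(\cdot,1)$ is nonincreasing and $L(\cdot,-1)$ is nondecreasing. For these losses the exact condition is the equality of [1] relaxed to an inequality.

**Theorem 4.** *Let $L$ be admissible and monotone, and let $d\ge2$. The following are equivalent on $\mathcal F_d$.*

1. *$L$ is tolerant at one uniform rate in $(0,1/2)$.*
2. *$L$ is tolerant at every such rate.*
3. *On separable data, under any rates $\eta_x<1/2$, all minimizing sequences have error tending to $0$.*
4. *$S(t)\ge S(+\infty)=S(-\infty)$ for all $t$.*

*If statement 4 fails, then every rate defeats $L$ on both $\mathcal F_d$ and $\mathcal F_d^0$, on a data set where both minima are attained and noise increases the error.*

**Proof.** For a monotone admissible loss, statement 4 is equivalent to each of (B) and (C). By Theorems 1 and 3, the equivalences follow once we show that (A) forces symmetry.

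Write $L(t,y)=L(0,y)+e(t)-y\,o(t)$, so that symmetry means $e\equiv0$. Calibration gives $o\not\equiv0$. Condition (A) is equivalent to
$$e(ct)=a\,e(t),\qquad o(ct)=(a/\rho)\,o(t).\tag{6}$$
If $c=1$, then $a=\rho$ and so $e\equiv0$. If $c\ne1$, then for $t>0$ and $n\in\mathbb Z$,
$$L(c^nt,1)-L(0,1)=a^ne(t)-(a/\rho)^no(t).$$
The left side is bounded. A combination of two exponentials with distinct positive bases is bounded on $\mathbb Z$ only if it is constant. By continuity at $0$ the constant is $0$. Thus $L(t,1)=L(0,1)$ for all $t>0$, contradicting calibration.

Finally, monotonicity gives $\pm1\in I$. If statement 4 fails, we are therefore in Case 1, and Lemma 10 gives the last assertion. ∎

**Remark 3.** The proof that (A) forces symmetry needs only boundedness of $L(\cdot,1)$ on $(0,\infty)$. So a bounded admissible loss is tolerant on $\mathcal F_d$, $d\ge2$, exactly when it is symmetric or satisfies (B).

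**Corollary 5.** *Let $L$ be continuous and strictly proper composite with link onto $\mathbb R$. That is, for a monotone bijection $\psi:(-1,1)\to\mathbb R$, the unique minimizer of $g_p$ is $\psi(p)$. Fix $0<\eta<1/2$, $d\ge2$, and either $\mathcal F_d$ or $\mathcal F_d^0$. Then on some finitely supported distribution both risks attain their minima, and no noisy minimizer has the same error as a noise-free minimizer.*

**Proof.** Replacing $t$ by $-t$ turns $\operatorname{err}$ into $1-\operatorname{err}$, so we may assume that $\psi$ is increasing. If $\psi(0)\ne0$, choose $p$ so that $\psi(p)$ and $\psi(\rho p)$ have opposite signs. A single point $x\ne0$ with label mean $p$ is then an example.

Let $\psi(0)=0$. For $p<p'$, the affine function $q\mapsto g_q(\psi(p'))-g_q(\psi(p))$ is positive at $p$ and negative at $p'$. It is therefore positive for $q\le p$ and negative for $q\ge p'$.

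Hence $L$ is strictly monotone. Also, for $|q|<1$, $g_q$ strictly decreases up to $\psi(q)$ and strictly increases after it. So $L$ is admissible and $S(0)<S(+\infty)$. Theorem 4 applies. ∎

### 4.4 Tolerance at Every Rate

**Theorem 6.** *An admissible loss is tolerant on $\mathcal F_d$, $d\ge2$, at every uniform rate if and only if it is symmetric, satisfies (B), or has the form*
$$L(t,y)=L(0,y)+k_\sigma|t|^\alpha-y\sigma\,l_\sigma|t|^\beta,\qquad\sigma=\operatorname{sign}t,\tag{7}$$
*with $k_\pm,l_\pm>0$ and $\alpha>\beta>0$. Tolerance at two rates with $\log\rho_1/\log\rho_2$ irrational already forces one of these alternatives. The same holds on $\mathcal F_d^0$ with (B₀) in place of (B).*

**Proof.** The loss (7) satisfies (6) with $c=\rho^{1/(\alpha-\beta)}$ and $a=c^\alpha$. By Theorems 1 and 2, it remains to derive (7) when $e\not\equiv0$ and (6) is solvable at both rates.

Let $\Gamma$ be the set of $c>0$ for which $e(c\,\cdot)$ is a positive multiple of $e$ and $o(c\,\cdot)$ is a positive multiple of $o$. By continuity, $\Gamma$ is a closed multiplicative subgroup of $(0,\infty)$, and the two multipliers are continuous homomorphisms on it. Their ratio takes the values $\rho_1$ and $\rho_2$. So $\Gamma$ is not cyclic, and hence $\Gamma=(0,\infty)$.

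The multipliers are therefore $c^\alpha$ and $c^\beta$ with $\alpha\ne\beta$. Both exponents are positive by continuity at $0$. This gives (7) with real coefficients.

Since $L\ge0$, the function $k_\sigma u^\alpha-|l_\sigma|u^\beta$ is bounded below on $u>0$. Thus $k_\sigma\ge0$. By calibration, $k_\sigma u^\alpha-l_\sigma u^\beta$ is negative somewhere, so $l_\sigma>0$. Boundedness below now forces $k_\sigma>0$ and $\alpha>\beta$. ∎

## 5. Examples

The table applies the theorems to losses $L(t,y)=\phi(yt)$. The uniform noise entries hold at every rate in $(0,1/2)$ and for every $d\ge2$.

| $\phi(z)$ | Uniform, $\mathcal F_d$ | Uniform, $\mathcal F_d^0$ | Non-uniform, separable |
|---|---|---|---|
| Sigmoid, ramp, probit | yes | yes | yes |
| $\min(1,(1-z)_+)$ | yes | yes | yes |
| $\min(h,(1-z)_+)$, $1<h<2$ | yes | no | yes |
| $\min(h,(1-z)_+)$, $h>2$ | no | no | no |
| $(1+e^z)^{-q}$, $0<q<1$ | yes | no | yes |
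| $(1+e^z)^{-q}$, $q>1$ (Savage loss at $q=2$) | no | no | no |
| $1-(1+e^{-z})^{-q}$, $0<q<1$ (generalized cross entropy) | no | no | no |
| $(2\arctan z-1)^2$ (tangent loss) | no | no | no |
| $(1-z)^2$ | yes | yes | no |

Tolerance can also depend on the rate. Take $\phi(z)=1-z+z^2(1+\frac12\sin\ln|z|)$, with $\phi(0)=1$. By (6), this loss is tolerant exactly when $1-2\eta=e^{-2\pi n}$ for a positive integer $n$.

## 6. Conclusions and Future Work

We have replaced the sufficient condition of [1] by exact conditions for linear classifiers, under uniform noise and under non-uniform noise on separable data. For monotone losses and classifiers with an offset, one inequality decides both questions.

The results concern global minimization of the true risk with two classes, and the necessity proofs assume admissibility. The data sets in Theorem 1 need not be separable, and their error gap may be small. Natural next problems are to find the largest gap for a given loss and to extend the characterization to several classes.

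## Appendix A. Counterexamples on the Line

In both appendices $L$ is admissible. Here the family is $\mathcal F_1$.

**Lemma 7.** *Let $p,p'\in(0,1]$, with $p\in I$ and $p'\notin I$. There are a separable three-point data set and $\delta,\varepsilon>0$ such that all $\delta$-minimizers have error $0$ at uniform rate $(1-p)/2$, and error $\varepsilon$ at uniform rate $(1-p')/2$.*

**Proof.** Place positive points of weight $1$ at $0$ and $1$, and a negative point of weight $\varepsilon$ at $-r$. At rate $(1-q)/2$ the risk is
$$g_q(f(0))+g_q(f(1))+\varepsilon g_{-q}(f(-r)).$$

For $q=p$, fix $f(-r)$ arbitrarily and let the slope tend to $+\infty$. This shows that the infimum is the sum of the three separate infima. By calibration, near-minimizers classify all three points correctly.

For $q=p'$, let the set (1) lie in $[t_1,t_2]\subset(0,\infty)$. Compare with a constant classifier that minimizes $g_{p'}$. For small $\varepsilon$ and $\delta$, this shows that every $\delta$-minimizer has $f(0),f(1)\in[t_1,t_2]$. With $r=t_1/t_2$ we get $f(-r)\ge t_1-r(t_2-t_1)>0$. ∎

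**Lemma 8.** *If $L$ satisfies (C), is not symmetric, and fails (B), then every rate $0<\eta<1/2$ defeats it on $\mathcal F_1$.*

**Proof.** Calibration gives $\Delta>0$, so the notation (3) and the constants in (5) are available. We have $\ell_\pm\ge0$, $v\ge0$ and $v\not\equiv0$. Since (B) fails, $\ell_+(s_0)+\ell_-(t_0)=1-2\gamma$ for some $s_0<t_0$ and $\gamma>0$.

Let $Q$ be the set of nondecreasing affine $f$ with $\ell_+(f(0))+\ell_-(f(1))\le1-\gamma$. On $Q$, $f(0)$ is bounded below and $f(1)$ is bounded above, so $Q$ is compact. It contains no constants because $v\ge0$. Hence there is a finite $Z\subset\mathbb R\setminus\{0,1\}$ with $\sum_{z\in Z}v(f(z))>0$ on $Q$.

Place a positive point at $0$ and a negative point at $1$, both of weight $1$. Place negative points of weight $\zeta$ on $Z$. Let $m_0,m_\lambda$ be the infima of $r_0,r_\lambda$ on these points over nondecreasing $f$.

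For small $\zeta$ we have $m_0<1-\gamma$, and $m_0$ is attained in $Q$. Treating $Q$ and its complement separately gives $m_\lambda>m_0$. Constants tending to $-\infty$ give $m_\lambda\le1$. Choose $\varepsilon>0$ with
$$m_0+\varepsilon<1<m_\lambda+\varepsilon .$$

For large $T$, add a positive point at $T$ and a negative point at $-T$, both of weight $W$. Add also a negative point of weight $\varepsilon$ at $T-1$. The function attaining $m_0$ shows that $\inf r_0\le m_0+\varepsilon+o(1)$ as $T\to\infty$. The functions $n(x-T+\frac12)$ show that $\inf r_\lambda\le1$.

Let $f_T$ be any $1/T$-minimizers of either risk. By (5), eventually $f_T(-T)<0<f_T(T)$, so $f_T$ is increasing. Along any subsequence on which $f_T(T-1)$ is bounded above,
$$\liminf\,[\ell_+(f_T(0))+\ell_-(f_T(1))]\ge1.\tag{8}$$
To see this, pass to further subsequences. If the slopes tend to $0$, use $v\ge0$ and the uniform continuity of $\ell_-$. If they stay away from $0$, then $f_T(0)\to-\infty$.

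Without noise, (8) forces $f_T(T-1)\to\infty$. An increasing function also misclassifies at least one of $0$ and $1$. So the error is eventually at least $1+\varepsilon$.

With noise, a subsequence with $f_T(T-1)\to\infty$ would have risk at least $m_\lambda+\varepsilon-o(1)$, which is impossible. So (8) applies, and $\ell_-(f_T(T-1))\to0$. By (5), eventually $f_T(T-1)<0$, and the error is exactly $1$. A large $T$ gives the required data set. ∎

## Appendix B. Counterexamples with Finite Minimizers

We first build a counterexample from smooth densities and then discretize it. A *measure* here is a finite positive measure on $\mathbb R^d\times\{\pm1\}$ with bounded support. The letter $M$ stands for either $L$ or $L_\eta$, and $R_M^\mu(f)=\int M(f(x),y)\,d\mu$.

Call $\mu$ *confining* if there are a compact set $C$ of classifiers and a number $N$ such that, for both $M$,
$$\inf_{f\notin C}R^\mu_{\min(M,N)}(f)>\inf_fR_M^\mu(f).$$
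The set $A_M(\mu)$ of minimizers of $R_M^\mu$ is then nonempty and compact. We may enlarge $N$ so that truncation has no effect on $C$.

Write $\mu_n\to\mu$ if the supports lie in one bounded set and $\mu_n(H\times\{y\})\to\mu(H\times\{y\})$ uniformly over $y$ and all sets $H=\{f>0\}$ with $f\in\mathcal F_d$. Errors then converge uniformly in the classifier.

**Lemma 9.** *Let $\mu$ be confining, let $\mu_n\to\mu$, and let $U_M\supset A_M(\mu)$ be open. There is $\delta>0$ such that, for large $n$, $\mu_n$ is confining and all $\delta$-minimizers of $R_M^{\mu_n}$ lie in $U_M$.*

**Proof.** Take $N$ so that truncation has no effect for $f\in C$ on any of the supports. Each function $\min(M(\cdot,y),N)$ is a uniform limit of linear combinations of constants and indicators of open half-lines. So the truncated risks converge uniformly in $f$.

For some $\delta>0$, the truncated $\mu$-risk is at least $\min R_M^\mu+4\delta$ outside $C\cap U_M$. Both conclusions hold once the uniform difference is below $\delta$. ∎

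**Lemma 10.** *Suppose that (A) fails and that $p,\rho p\notin I$ for some $p>0$. Then the noise defeats $L$ on $\mathcal F_2$ and on $\mathcal F_2^0$. On the data sets constructed, both minima are attained and noise increases the error.*

**Proof.** We treat $\mathcal F_2$ in five steps and then list the changes for $\mathcal F_2^0$. Steps 1–3 take place on the line, with $f(x)=wx+b$.

Call a measure $\nu$ on the line *smooth* if each label $y$ has a compactly supported $C^1$ density $h_y$. For $w>0$, substituting $t=wx+b$ shows that $R_M^\nu$ is $C^1$, with
$$\partial_bR_M^\nu(f)=-\frac1w\sum_y\int M(f(x),y)\,h_y'(x)\,dx.\tag{9}$$

**Step 1: a confining measure with increasing minimizers.** Let $k$ be a $C^1$ probability density that is positive exactly on $(-1,1)$. Let $\nu_1$ have densities $\frac{1+yp}2k$. Then $R_M^{\nu_1}(f)=\int g(f(x))k(x)\,dx$, where $g$ is $g_p$ or $g_{\rho p}$.

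The minimum is $m_1=\min g$, attained by a constant. Every minimizer maps $[-1,1]$ into the set of minimizers of $g$, which is a compact subset of $(0,\infty)$.

If $\|f_n\|\to\infty$, then along a subsequence $|f_n(x)|\to\infty$ for all but at most one $x$. For large $N$, the conditional risk of $\min(M,N)$ exceeds $m_1$ at both $\pm\infty$. By Fatou's lemma, $\nu_1$ is confining.

Let $\mu_0$ be $\nu_1$ plus the density $k(x+T)$ with label $-1$, supported on $J=[-T-1,-T+1]$. Put $m_2=\inf M(\cdot,-1)$. Prescribing $f(0)$ and $f(-T)$ shows that $\inf R_M^{\mu_0}\to m_1+m_2$ as $T\to\infty$. For $N\ge m_2$, the added part contributes at least $m_2$ even after truncation. So $\mu_0$ is confining for large $T$, and its minimizers approach $A_M(\nu_1)$. In particular, they are positive and uniformly bounded on $[-1,1]$.

Suppose that for arbitrarily large $T$ some minimizer is nonnegative at a point of $J$. Its slope is then at most $O(1/T)$, so it is at least $-O(1/T)$ throughout $J$. The contribution of $J$ has lower limit at least $\inf_{t\ge0}M(t,-1)>m_2$, a contradiction.

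Fix a large $T$. Let $\Omega$ be the open convex set of affine functions that are positive on $[-1,1]$ and negative on $J$. All its members are increasing. Choose a compact $Q\subset\Omega$ whose interior contains both sets $A_M(\mu_0)$.

**Step 2: a test for each pair of candidates.** We claim that any $f,\tilde f\in\Omega$ have convex open neighbourhoods $U,V\subset\Omega$, respectively, with one of the following properties.

- **(T1)** For some $(x_0,y_0)$, all members of $U$ have sign $y_0$ at $x_0$, and all members of $V$ have sign $-y_0$ there.
- **(T2)** There is a smooth $\nu$ such that, at each point of its support, all members of $U\cup V$ have the same nonzero sign. Moreover, $\partial_bR_L^\nu$ has a constant nonzero sign on $U$, and $\partial_bR_{L_\eta}^\nu$ has the opposite sign on $V$.

If $f$ and $\tilde f$ have different zeros, a point between the zeros gives (T1). Otherwise $\tilde f=cf$ with $c>0$. On the convex cone of smooth measures whose support avoids the common zero, define the linear functionals
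$$\Lambda(\nu)=\partial_bR_L^\nu(f),\qquad\tilde\Lambda(\nu)=\partial_bR_{L_\eta}^\nu(\tilde f).$$
By (1), neither $g_p$ nor $g_{\rho p}$ is monotone on $(0,\infty)$. Applying (9) to measures of label mean $p$ shows that each functional takes both signs. If some $\nu$ has $\Lambda(\nu)\tilde\Lambda(\nu)<0$, continuity gives (T2).

Suppose instead that $\Lambda\tilde\Lambda\ge0$ on the cone. Choose $\nu_\pm$ with $\Lambda(\nu_\pm)=\pm1$. If $\Lambda(\nu)=0$, then testing $\nu+\varepsilon\nu_\pm$ and letting $\varepsilon\to0$ gives $\tilde\Lambda(\nu)=0$. Apply this fact to $\nu_++\nu_-$, and to any $\nu$ plus the nonnegative multiple of $\nu_+$ or $\nu_-$ that cancels $\Lambda(\nu)$. It follows that $\tilde\Lambda=a'\Lambda$ with $a'\ge0$. Since $\tilde\Lambda\ne0$, we have $a'>0$.

By (9), for each $y$ the function
$$x\mapsto L_\eta(cf(x),y)-ca'L(f(x),y)$$
has zero distributional derivative on both sides of the zero of $f$. It is continuous, so it is constant. This is (A), a contradiction, and the claim is proved.

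The products $U\times V$ cover the compact set $Q\times Q$. By the Lebesgue number lemma, there is $r>0$ such that the product of any two subsets of $Q$ of diameter at most $r$ lies in one of them.

**Step 3: shrinking the sets of minimizers.** Call a smooth measure *balanced* if $h_+=h_-=h$. Such a measure adds $\int S(f(x))h(x)\,dx$ to both risks, and it adds a constant to the error.

Distinct $f,f'\in\Omega$ satisfy $S\circ f\ne S\circ f'$. Otherwise $S$ would be invariant under an increasing affine map other than the identity. The iterates of that map, or of its inverse, send every real number towards one common point of $[-\infty,\infty]$. Then $S$ would be constant, and (A) would hold.

By compactness, there are balanced measures $\beta_1,\dots,\beta_n$ whose risks $E_j=R_M^{\beta_j}$ separate every pair in $Q$ at distance at least $r$. Let $\mu_\theta=\mu_0+\sum_j\theta_j\beta_j$. By Lemma 9, for all small positive $\theta$ this measure is confining and its minimizers lie in $Q$.

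The two functions $\theta\mapsto\min_QR_M^{\mu_\theta}$ are concave, so they are differentiable almost everywhere. Fix a small positive $\theta$ at which both are differentiable, and call the resulting measure $\mu_1$. For every minimizer $f$, the vector $(E_j(f))_j$ is a supergradient and hence equals the gradient. So each $A_M(\mu_1)$ has diameter at most $r$. Therefore
$$A_L(\mu_1)\subset U,\qquad A_{L_\eta}(\mu_1)\subset V$$
for one of the pairs from Step 2.

**Step 4: tilting the minimizers in opposite directions.** Under (T1), put $\mu_2=\mu_1$, stay on the line, and go to Step 5.

Under (T2), form $\mu_2$ in the plane. Place a copy of $\mu_1$ on each of the lines $x_2=0$ and $x_2=1$, and add $\varepsilon\nu$ on the second line. The classifier $wx_1+b_0+(b_1-b_0)x_2$ has risk
$$R_M^{\mu_1}(w,b_0)+R_M^{\mu_1}(w,b_1)+\varepsilon R_M^\nu(w,b_1).\tag{10}$$
At $\varepsilon=0$ this measure is confining, because each truncated summand is everywhere at least $\min R_M^{\mu_1}$, and exceeds it by a fixed amount outside $C$. Its minimizers restrict on both lines to members of $A_M(\mu_1)$. By Lemma 9 we can fix $\varepsilon>0$ so that $\mu_2$ is confining, and both restrictions of every minimizer lie in $U$ for $M=L$ and in $V$ for $M=L_\eta$.

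Take the loss $M$ for which $\partial_bR_M^\nu<0$ on its neighbourhood, and consider a minimizer of (10). Exchanging $b_0$ and $b_1$ shows that $b_1\ge b_0$, since the neighbourhood is convex. If $b_1=b_0$, subtracting the stationarity conditions in $b_0$ and $b_1$ gives $\partial_bR_M^\nu=0$, which is false. Hence $b_1>b_0$.

For the other loss, the same reasoning gives $b_1<b_0$. Both sets of minimizers are compact. So at $x_0=(0,X)$ with $X$ large, all noise-free minimizers have one sign $y_0$ and all noisy minimizers have sign $-y_0$.

**Step 5: a finite data set.** Let $U'$ consist of the classifiers with $y_0f(x_0)>0$ whose restrictions to the line or lines lie in $U$. Define $V'$ in the same way, using $V$ and $y_0f(x_0)<0$. These open sets contain $A_L(\mu_2)$ and $A_{L_\eta}(\mu_2)$, respectively.

The $\mu_2$-error is constant on $U'\cup V'$. Indeed, the signs are fixed on the copies of $\mu_0$ and on $\nu$, and the rest of the measure is balanced.

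Add an atom of weight $\zeta$ at $(x_0,y_0)$. By Lemma 9, for small $\zeta$ the measure remains confining, with minimizers in $U'$ and $V'$. The error on $V'$ now exceeds the error on $U'$ by exactly $\zeta$.

Finally, approximate each density by finitely many atoms, all at distinct points, so that the distribution functions converge uniformly. A half-plane meets a line in a half-line, the whole line or the empty set, so Lemma 9 applies again. For a fine enough approximation, both minima are attained and the $\delta$-minimizers lie in $U'$ and $V'$. The noisy error then exceeds the noise-free error by at least $\zeta/2$. This proves the lemma for $\mathcal F_2$.

**Changes for $\mathcal F_2^0$.** On the line use $f(x)=wx$ and $\Omega=\{w>0\}$.

In Step 1, let $\mu_0$ be $\nu_1$ translated to $[T-1,T+1]$. If $t^*$ minimizes $g$, the risk of $w=t^*/T$ tends to $m_1$ as $T\to\infty$. The risk for $w\le0$ exceeds $m_1$ by an amount independent of $T$, and so do the limits of the truncated risk as $w\to\pm\infty$. So for large $T$ the measure is confining, with minimizers in $\Omega$.

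In Step 2 the zeros always coincide. Replace $\partial_b$ by
$$\partial_wR_M^\nu(w)=-\frac1w\sum_y\int M(wx,y)\,(xh_y(x))'\,dx .$$
The functions $xh_y(x)$ span the $C^1$ test functions supported away from $0$, and they include all nonnegative ones supported in $(0,\infty)$. So the same argument gives (T2).

In Step 4, place $\mu_1$ on each coordinate axis and $\varepsilon\nu$ on the second. The risk of $w_1x_1+w_2x_2$ is
$$R_M^{\mu_1}(w_1)+R_M^{\mu_1}(w_2)+\varepsilon R_M^\nu(w_2).$$
The exchange and stationarity arguments give opposite signs of $w_2-w_1$ for the two losses, so we take $x_0=(-1,1)$. Steps 3 and 5 are unchanged. ∎
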